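# How Much Return Can Zeroth-order Deterministic Policy Gradient Lose?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Deterministic Policy Gradient (ZDPG) perturbs one action per rollout, whereas Gaussian Policy Gradient (PG) perturbs all of them. The mean ZDPG update is uniformly close to the true gradient, but it need not ascend any objective. We determine, up to constants, how much return can be lost by following it at a fixed smoothing radius $\mu$ inside a unit cube of parameters. With $d$ parameters and smoothness of order $\beta\in\{2,3\}$, the worst-case loss is of order $\mu^{\beta-d}$ if $d<\beta$, of order $\log^{-d}(1/\mu)$ if $d=\beta$, and of constant order if $d>\beta$. Gaussian PG loses $O(\mu^2)$ in every dimension. Our lower bounds extend to linear estimators that perturb any bounded number of actions per rollout. The logarithmic upper bound comes from a sharp quantitative Morse–Sard theorem at the critical smoothness. Finally, we give an explicit three-step problem on which the return of ZDPG tends to the worst possible value for every radius, stepsize and initialization.

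## 1 Introduction

Policy search methods need exploration, even when the controller to be deployed is deterministic. Gaussian PG explores by adding noise to every action. It then ascends the return of the noisy policy, which is uniformly close to the return of the deterministic one [5].

Kumar, Kalogerias, Pappas and Ribeiro [1] estimate the deterministic policy gradient [2] by perturbing only the first action of a rollout. A finite-horizon version appears in [3], and a version with a critic in [4]. The authors of [1] prove that the mean update, which they call a quasi-gradient, has bias $O(\mu)$ or $O(\mu^2)$, and they deduce approximate stationarity. They remark that the quasi-gradient need not come from a surrogate objective, and they argue that randomized policies are dispensable.

Approximate stationarity, however, does not stop an algorithm from slowly giving up the return it has gained. In this work we ask how much can be given up, and whether the amount vanishes with $\mu$. We obtain three answers.

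- We find the exact order of the worst-case loss in both smoothness classes of [1] (Table 1). With four parameters, it does not vanish as $\mu\to0$.
- Perturbing $k$ actions instead of one, or changing the perturbation law and the weights, does not improve these orders for any fixed $k$.
- With an unbounded parameter space, one analytic problem with two parameters defeats ZDPG for all $\mu>0$.

**Table 1: Worst-case loss of return along the mean flow, inside a unit cube**

| | Lipschitz gradients ($\beta=2$) | Lipschitz Hessians ($\beta=3$) |
|---|---|---|
| ZDPG, $d=1$ | $\Theta(\mu)$ | $\Theta(\mu^2)$ |
| ZDPG, $d=2$ | $\Theta(\log^{-2}(1/\mu))$ | $\Theta(\mu)$ |
| ZDPG, $d=3$ | $\Theta(1)$ | $\Theta(\log^{-3}(1/\mu))$ |
| ZDPG, $d\ge4$ | $\Theta(1)$ | $\Theta(1)$ |
| Gaussian PG, any $d$ | $O(\mu^2)$ | $O(\mu^2)$ |

The closest earlier analysis is that of Tadić and Doucet [8]. Using Yomdin's quantitative Morse–Sard theorem [9], they bound the asymptotic oscillation of the objective under gradient errors of size $\epsilon$ by $O(\epsilon^{(\beta-d)/(\beta-1)})$, provided $\beta>d$. The power-law upper bounds for ZDPG in Table 1 are essentially theirs. At $\beta=d$ their exponent is zero. There, Bates [10] proved that the critical values form a null set, but we know of no earlier rate for the near-critical values. The matching lower bounds and the logarithmic upper bound are our contributions.

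Our lower bounds adapt Whitney's function that is nonconstant on an arc of critical points [11]. The relevance of such functions to perturbed gradient flows is known [12]. We build a version of optimal size at each resolution, and show that the estimator's own bias can push the parameters along the arc. Nota and Thomas [7] proved convergence to a worst policy for a different update, whose bias comes from dropping a discount factor and is not controlled by a smoothing radius. Smoothing inside the Bellman backup, as in [6], acts at every step and falls outside our lower bounds.

## 2 Deterministic Policy Gradient and the Quasi-Gradient

Consider a Markov decision process with a compact state space, actions in $\mathbb R^p$, reward $R$ and discount factor $\gamma\in(0,1)$. A deterministic policy $\pi_\theta$, $\theta\in\mathbb R^d$, has action-value function $Q^{\pi_\theta}$, unnormalized discounted state distribution $\rho^{\pi_\theta}$ and expected return $J(\theta)$. The gradient formula of [2] is

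$$\nabla J(\theta)=\int\nabla_\theta\pi_\theta(s)\,\nabla_aQ^{\pi_\theta}(s,\pi_\theta(s))\,\rho^{\pi_\theta}(ds).\tag{1}$$

We write $\|f\|_\beta\le1$ if $f$ and all its partial derivatives of order at most $\beta-1$ are bounded by $1$ and are $1$-Lipschitz. In the following assumptions, $\beta\in\{2,3\}$.

**Assumption 1 (Bounded Data).** $\|\nabla_\theta\pi_\theta(s)\|\le1$ and $|R|\le1$ everywhere.

**Assumption 2 (Action-Smoothness).** For all $(\theta,s)$, the function $Q^{\pi_\theta}(s,\cdot)$ and its derivatives up to order $\beta-1$ are $1$-Lipschitz.

**Assumption 3 (Regular Return).** Formula (1) holds, and $\|J\|_\beta\le1$.

These are the hypotheses of [1, Theorem 2] with normalized constants, except that for $\beta=3$ we also require $J$ to have a Lipschitz Hessian.

With $u\sim\mathcal N(0,I_p)$, the quasi-gradient is

$$\hat\nabla J(\theta)=\frac1\mu\int\nabla_\theta\pi_\theta(s)\,\mathbb E\big[Q^{\pi_\theta}(s,\pi_\theta(s)+\mu u)\,u\big]\,\rho^{\pi_\theta}(ds).$$

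By [1, Theorem 1], the assumptions imply

$$\|\hat\nabla J(\theta)-\nabla J(\theta)\|\le C(p,\gamma)\,\mu^{\beta-1}\quad\text{for all }\theta.\tag{2}$$

ZDPG iterates $\theta_{t+1}=\theta_t+\alpha g_t$, where $g_t$ is an unbiased estimate of $\hat\nabla J(\theta_t)$. To form $g_t$, it samples a state and compares two rollouts from that state with a common geometric horizon. We draw this horizon independently of the one used to sample the state. (The pseudocode in [1] reuses a single draw, which does not give an unbiased estimate in general.)

To separate the effect of the bias from that of sampling noise, we study the mean flow $\dot\theta=\hat\nabla J(\theta)$. Time $\tau$ corresponds to $\tau/\alpha$ iterations. For fixed $p$ and $\gamma$, define

$$\mathrm{Loss}_{\beta,d}(\mu):=\sup\,\big[J(\theta(0))-J(\theta(\tau))\big].$$

The supremum is over all problems satisfying Assumptions 1–3, all $\tau\ge0$, and all solutions that stay in a cube of side one during $[0,\tau]$.

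Our benchmark is the following standard observation (compare [5]). Let $J^{\rm PG}_\mu$ be the return when independent $\mathcal N(0,\mu^2I_p)$ noise is added to every action. All proofs are in the supplementary material.

**Lemma 1.** *Under Assumptions 1 and 2, $J$ decreases by at most $p\mu^2/(1-\gamma)$ along any curve on which $J^{\rm PG}_\mu$ is nondecreasing. This includes the mean flow of Gaussian PG.*

## 3 Sparse Zeroth-order Gradient Estimates

All our examples have the following form. Given $A\in\mathbb R^{n\times d}$ and a bounded $F:\mathbb R^n\to\mathbb R$, the *terminal-reward problem* $(F,A)$ has scalar actions, and its state records the time and the past actions. The only reward is $F(a_0,\dots,a_{n-1})$, paid at time $n-1$, after which the process is absorbed. The policy is linear in $\theta$ and plays $(A\theta)_t$ at time $t$. To make the state space compact, we store actions through $\tanh$ and add the unreachable boundary states, from which no reward is earned.

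The return is $J(\theta)=\gamma^{n-1}F(A\theta)$, and at a state $s$ with time $t$,

$$Q^{\pi_\theta}(s,a)=\gamma^{n-1-t}F\big(a_0,\dots,a_{t-1},a,(A\theta)_{t+1},\dots,(A\theta)_{n-1}\big).\tag{3}$$

Thus $Q$ inherits the derivative bounds of $F$, and (1) is the chain rule.

A rollout with action perturbations $\mu\xi\in\mathbb R^n$ collects $F(A\theta+\mu\xi)$. Suppose an estimator takes a weighted sum of such rewards, with perturbations and weights drawn before the rewards are seen. Its mean then has the form

$$X(\theta)=\frac{\gamma^{n-1}}{\mu}\int F(A\theta+\mu\xi)\,\nu(d\xi)\tag{4}$$

for an $\mathbb R^d$-valued measure $\nu$, which may vary with $\theta$ and with time. We call the estimator *$(k,K)$-sparse* if $\nu$ always satisfies three conditions:

1. It is concentrated on vectors with at most $k$ nonzero entries.
2. It is exact on affine rewards: $\int\nu(d\xi)=0$ and $\int\nu(d\xi)\,\xi^\top=A^\top$.
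3. It has bounded moments: $\int(1+\|\xi\|)^3\,|\nu|(d\xi)\le K$.

By (3), ZDPG and its symmetric variant both correspond to

$$\nu(E)=\sum_tA^\top e_t\,\mathbb E\big[u\,\mathbf 1\{ue_t\in E\}\big].$$

They are therefore $(1,K)$-sparse, with $K$ depending only on $A$.

The next lemma gives a reward that vanishes on every policy in the class, but which all sparse estimators read as a prescribed vector field. It rests on the fact that changing $k$ of $2k+1$ equal numbers moves their mean but not their median.

**Lemma 2.** *Let $n=(2k+1)d$, and let $Ax$ repeat each coordinate of $x$ exactly $2k+1$ times. Let $B:\mathbb R^d\to\mathbb R^d$ be smooth, with derivatives of orders $0$ to $3$ bounded by $b$, and let $\eta\in(0,1]$. There is $W:\mathbb R^n\to\mathbb R$, with derivatives of orders $0$ to $3$ bounded by $C(d,k,b,\eta)$, such that for all $x$ and all $(k,K)$-sparse $\nu$,*

$$W(Ax)=0,\qquad\Big\|\int W(Ax+\xi)\,\nu(d\xi)-B(x)\Big\|\le C(d)\,bK\eta.$$

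## 4 Loss Analysis

By (2), the return can decrease only where the true gradient is small. The loss is therefore limited by the measure of the near-critical values of $J$. For $0<r\le1/2$, set

$$\Lambda(r)=\Lambda_{\beta,d}(r):=\begin{cases}r^{\beta-d},&d<\beta,\\ \log^{-d}(1/r),&d=\beta,\\ 1,&d>\beta.\end{cases}$$

**Theorem 1.** *Let $\beta\ge2$ and $d\ge1$ be integers, and let $\|f\|_\beta\le1$. Then the set*

$$\{f(x):x\in[0,1]^d,\ \|\nabla f(x)\|\le r^{\beta-1}\}$$

*has Lebesgue measure at most $C(\beta,d)\,\Lambda(r)$.*

The case $d<\beta$ is due to Yomdin [9], and the case $d>\beta$ is trivial. The new case is $d=\beta$. The following lemma shows that the bound is attained along a single path.

**Lemma 3.** *Let $\beta\ge2$ and $d\ge1$ be integers, and let $r$ be sufficiently small. There are a self-avoiding nearest-neighbor path in $\mathbb Z^d$ and a function $f$ with $\|f\|_\beta\le1$ such that:*

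1. *The path lies in a box with sides at most $1/r-2$, and joins the corner $0$ to the opposite corner $z_*$. Its length is at most $Cr^{-\beta}\Lambda(r)$.*
2. *$f(0)=\max f\ge c\Lambda(r)$ and $f(rz_*)=\min f=0$.*
3. *For every vertex $z$ of the path, the derivatives of $f$ of orders $1$ to $\beta-1$ vanish at $rz$.*

*The constants $c,C>0$ depend only on $\beta$ and $d$.*

On the path scaled by $r$, we have $\|\nabla f\|\le Cr^{\beta-1}$, and $f$ takes every value in $[0,c\Lambda(r)]$. Dividing $f$ by a constant shows that Theorem 1 is sharp for all $\beta$ and $d$. Lemma 2 turns this path into a trajectory of the learning dynamics.

**Theorem 2.** *Fix $\beta\in\{2,3\}$, $d$, $k$, $K$ and $\gamma$. There are $c,C>0$ such that, for every sufficiently small $\mu$, some terminal-reward problem with the matrix $A$ of Lemma 2 satisfies Assumptions 1–3 and has the following properties.*

1. *$J(0)=\max J\ge c\Lambda(\mu)$ and $\min J=0$.*
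2. *For every $(k,K)$-sparse estimator, every solution of $\dot\theta=X(\theta)$ with $\theta(0)=0$ stays in a cube of side one and satisfies*

$$J(\theta(\tau))\le C\mu^\beta\quad\text{for all }\tau\ge C\Lambda(\mu)\,\mu^{2-2\beta}.$$

The flow thus starts at a best policy and ends among nearly worst ones. For $d>\beta$, the gap between the two does not shrink with $\mu$. Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *For $\beta\in\{2,3\}$ and fixed $d$, $p$ and $\gamma$, as $\mu\to0$,*

$$\mathrm{Loss}_{\beta,d}(\mu)=\Theta\big(\Lambda_{\beta,d}(\mu)\big).$$

*Moreover, the loss during a time interval of length $\tau$ is at most $C\tau\mu^{2\beta-2}$. The time scale in Theorem 2 is therefore optimal for ZDPG.*

These results settle the question of a surrogate objective. If $\hat\nabla J=\nabla\tilde J$, then the loss is at most $2\sup|\tilde J-J|$. Hence, for $d>\beta$, the quasi-gradient is in general not the gradient of any function within $o(1)$ of $J$.

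The lower bound also applies to the sampled algorithm. In the problems of Theorem 2, $\hat\nabla J$ is Lipschitz and $g_t$ has bounded second moment. By Doob's and Grönwall's inequalities, the iterates follow the flow on bounded time intervals as $\alpha\to0$. They therefore lose $\Omega(\Lambda(\mu))$ with probability tending to one.

There is no conflict with the rates in [1]. All four schedules there satisfy $\alpha T\mu^{2\beta-2}\to0$, so they stop before the bias accumulates. Our results concern continued training at a fixed radius.

## 5 An Explicit Example

The problems of Theorem 2 depend on $\mu$. When the parameters are not confined to a cube, one problem works for every radius.

### 5.1 Problem Setting: Three Steps and Two Parameters

Let $\lambda(x)=1+\log(1+e^x)$ and

$$f(x,y)=\frac{\lambda(x)}{\lambda(x)+\lambda(y)}.$$

For $\theta=(x,y)$, consider the terminal-reward problem

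$$A\theta=(x,y,2y),\qquad F(a)=f(a_0,a_1)+\sin(a_2-2a_1).$$

The reward is analytic, and its derivatives of each order are bounded. All assumptions of [1] therefore hold with absolute constants. The return $J=\gamma^2f$ has range $(0,\gamma^2)$ and no stationary point.

### 5.2 Results

**Theorem 4.** *In this problem, the following hold for every $\mu>0$ and every initial parameter.*

1. *$J\to\sup J$ along the true gradient flow and along the mean flow of Gaussian PG.*
2. *$J\to\inf J$ along the mean flow of ZDPG.*
3. *For every constant stepsize $\alpha>0$, the ZDPG iterates satisfy $J(\theta_t)\to\inf J$ almost surely.*

The sine term contributes nothing to the return of any policy in the class, with or without Gaussian noise. It nevertheless adds a constant drift to the quasi-gradient, and this drift dominates once the true gradient has flattened.

## 6 Conclusions and Future Work

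Randomizing every action limits the loss of return to $O(\mu^2)$ over unlimited time. Sparse perturbations cannot give this guarantee in general, and for ZDPG we found the exact order of the loss in every dimension. These are worst-case results. Our upper bounds concern the mean flow, and our examples share parameters across states. The corresponding rates for tabular policies remain open, as does the best dependence of the constants on $k$.

# Supplementary Material

Constants $c,C>0$ may change from line to line, and never depend on $\mu$, $r$ or $h$. The Lebesgue measure of a set $E$ is $|E|$.

## A Proof of Lemma 1

Let $s_t$ be the states visited by the noisy policy. The performance difference identity [13] gives

$$J^{\rm PG}_\mu(\theta)-J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[Q^{\pi_\theta}(s_t,\pi_\theta(s_t)+\mu u_t)-Q^{\pi_\theta}(s_t,\pi_\theta(s_t))\big].$$

The noise $u_t$ is centered and independent of $s_t$. By Assumption 2, each expectation is at most $p\mu^2/2$ in absolute value. Thus $|J^{\rm PG}_\mu-J|\le p\mu^2/(2(1-\gamma))$. Apply this at both ends of the curve. ∎

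## B Proof of Lemma 2

Split $a\in\mathbb R^n$ into $d$ blocks of length $2k+1$. Let $\bar a=A^\top a/(2k+1)$ be the vector of block means, and let $\mathrm{med}(a)$ be the vector of block medians. Let $M$ be the convolution of $\mathrm{med}$ with a smooth even probability density supported in $[-\eta,\eta]^n$.

The median is odd, commutes with adding a constant, and is $1$-Lipschitz in the maximum norm. Hence

$$M(0)=0,\qquad M(Ax+a)=x+M(a),\qquad\|M(a)-\mathrm{med}(a)\|_\infty\le\eta,$$

and the derivatives of $M$ of each positive order are bounded. With the sine acting coordinatewise, set

$$\Psi(a)=\eta^{-1}\sin\big(\eta(\bar a-M(a))\big),\qquad W(a)=\langle B(M(a)),\Psi(a)\rangle.$$

The derivative bounds for $W$ follow from the chain rule. Since $\Psi(Ax+a)=\Psi(a)$ and $\Psi(0)=0$, we have $W(Ax)=0$.

If $\xi$ has at most $k$ nonzero entries, then $\mathrm{med}(\xi)=0$. Therefore $\|M(\xi)\|_\infty\le\eta$ and $|\Psi_i(\xi)-\bar\xi_i|\le\eta+\eta^2|\bar\xi_i|^3/6$. Since $W(Ax+\xi)=\langle B(x+M(\xi)),\Psi(\xi)\rangle$, it follows that

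$$\big|W(Ax+\xi)-\langle B(x),\bar\xi\rangle\big|\le C(d)\,b\eta\,(1+\|\xi\|)^3.$$

Exactness on affine rewards gives

$$\int\langle B(x),\bar\xi\rangle\,\nu(d\xi)=\frac{A^\top A}{2k+1}B(x)=B(x).$$

Integrating the error bound against $|\nu|$ completes the proof. ∎

## C Proof of Theorem 1

The logarithm comes from the following estimate.

**Lemma 4.** *Let $d\ge2$ and $0<h\le1/2$. Let $Z\subset[0,1]^d$ be compact and nonempty, and put $\delta(x)=h+\mathrm{dist}(x,Z)$. If $f$ is locally Lipschitz on $\mathbb R^d$ and $\|\nabla f\|\le\delta^{d-1}$ almost everywhere, then $|f(Z)|\le C(d)\log^{-d}(1/h)$.*

*Proof.* Put $v=|f(Z)|$. The gradient bound gives $v\le C$. We may assume that $h$ is small and $v\ge h^{d/2}$, since otherwise the claim is immediate.

Compose $f$ with the $1$-Lipschitz map $y\mapsto|f(Z)\cap(-\infty,y]|$. This preserves the gradient bound, so we may assume $f(Z)=[0,v]$.

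Let $r_j=2^jh$. For $j\ge1$ with $r_j^d\le v$, define

$$w_j=\inf_I\frac{|\{x:f(x)\in I,\ \delta(x)\le r_j\}|}{|I|},$$

where $I$ ranges over open intervals in $[0,v]$ of length $r_j^d$. We show that $w_j\ge cj^d$.

*The first scale.* Given $I$ of length $r_1^d$, choose $x\in Z$ such that $f(x)$ is its midpoint. On the open ball of radius $h$ about $x$, we have $\delta\le r_1$ and $|f-f(x)|<hr_1^{d-1}=|I|/2$. Hence $w_1\ge c$.

*Growth across scales.* Let $I\subset[0,v]$ be an open interval of length $r_m^d$, and let $1\le j<m$. Divide $I$ into disjoint open intervals $I'$ of length $r_{j+1}^d$. For each of them, define

$$\varphi(x)=\min\Big\{1,\frac{\mathrm{dist}(f(x),\mathbb R\setminus I')}{r_j^d}\Big\}\cdot\min\Big\{1,\frac{(r_{j+1}-\delta(x))_+}{r_j}\Big\}.$$

This function is Lipschitz and compactly supported. Since $|I'|\ge4r_j^d$, it equals $1$ on a set of measure at least $w_jr_j^d$.

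The gradient of $\varphi$ vanishes almost everywhere outside $\{f\in I',\ \delta\le r_{j+1}\}$. Almost everywhere on that set,

$$\|\nabla\varphi\|\le r_j^{-d}\delta^{d-1}+r_j^{-1}\mathbf 1\{\delta\ge r_j\}\le2r_j^{-d}\delta^{d-1}.$$

Apply the Sobolev inequality $\|\varphi\|_{L^{d/(d-1)}}\le C\|\nabla\varphi\|_{L^1}$ and multiply by $r_j$. This gives

$$w_j^{1-1/d}\,r_j^d\le C\int_{\{f\in I',\ \delta\le r_{j+1}\}}(\delta/r_j)^{d-1}\,dx.$$

Sum over $I'$, and then over $1\le j<m$. At each point $x$, the geometric series satisfies

$$\sum_j(\delta/r_j)^{d-1}\,\mathbf 1\{\delta\le2r_j\}\le2^d.$$

We obtain

$$|I|\sum_{j=1}^{m-1}w_j^{1-1/d}\le C\,|\{f\in I,\ \delta\le r_m\}|.$$

Taking the infimum over $I$ gives $w_m\ge c_1\sum_{j<m}w_j^{1-1/d}$, where $c_1=c_1(d)>0$.

Choose $c_2=c_2(d)>0$ with $c_2\le w_1$ and $c_2^{1/d}\le c_1/(d2^d)$. If $m\ge2$ and $w_j\ge c_2j^d$ for all $j<m$, then

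$$w_m\ge c_1c_2^{1-1/d}\,\frac{(m-1)^d}{d}\ge c_2m^d.$$

By induction, $w_m\ge c_2m^d$ whenever $w_m$ is defined.

*Conclusion.* Take the largest $m$ with $r_m^d\le v$. Then $r_m^d\ge2^{-d}v$, and $v\ge h^{d/2}$ gives $m\ge c\log(1/h)$. Since $r_m\le C$, the set $\{\delta\le r_m\}$ has measure at most $C$. Hence

$$c_2m^d\,2^{-d}v\le w_mr_m^d\le C.\qquad∎$$

We now prove Theorem 1. We may assume $d\le\beta$. We may also assume that $r$ is small and, after enlarging it by a factor of at most two, that $1/r$ is an integer. Let

$$\Sigma=\{x\in[0,1]^d:\|\nabla f(x)\|\le r^{\beta-1}\},$$

and divide the unit cube into cells of side $r$.

**One cell.** We use Yomdin's estimate for polynomials [9]. If $P$ has degree at most $D$, then its values on the part of a ball of radius $\varrho$ where $\|\nabla P\|\le\epsilon$ are covered by $C(d,D)$ intervals of length $\epsilon\varrho$. For $D\le2$, which is all that Table 1 needs, this is immediate because that part of the ball is convex.

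On a cell, the Taylor polynomial $P$ of $f$ of degree $\beta-1$ satisfies $|f-P|\le Cr^\beta$ and $\|\nabla f-\nabla P\|\le Cr^{\beta-1}$. Consequently,

$$|f(\Sigma\cap\text{cell})|\le Cr^\beta.\tag{5}$$

Summing over the $r^{-d}$ cells settles the case $d<\beta$.

**The case $d=\beta$.** Put $h_j=r^{3^{1-j}}$ for $1\le j\le d-1$, so that $h_1=r$ and $h_{j-1}=h_j^3$. Call $x\in\Sigma$ *flat* if, for each such $j$, all partial derivatives of $f$ of order $j$ are at most $h_j$ in absolute value at $x$.

Suppose $x\in\Sigma$ is not flat, and let $j$ be the first order at which the condition fails. Then $j\ge2$. For some partial derivative $g$ of order $j-1$ and some $i$, we have $|g(x)|\le h_{j-1}$ and $|\partial_ig(x)|>h_j$. Both functions are $1$-Lipschitz, so the whole cell of $x$ lies in

$$G=\{y\in[0,1]^d:|g(y)|\le Ch_{j-1},\ |\partial_ig(y)|\ge h_j/2\}.$$

Cut each unit segment parallel to $e_i$ into $O(1/h_j)$ pieces of length at most $h_j/4$. On a piece that meets $G$, the function $g$ is monotone with $|\partial_ig|\ge h_j/4$. So $G$ occupies length at most $Ch_{j-1}/h_j$ in that piece. By Fubini's theorem,

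$$|G|\le Ch_{j-1}/h_j^2=Ch_j.$$

There are boundedly many choices of $(j,g,i)$. The cells containing non-flat points therefore have total volume at most $Ch_{d-1}$. By (5), the values at non-flat points have measure at most $Ch_{d-1}$, which is a positive power of $r$.

The flat points form a compact set $Z$, which we may assume nonempty. Put $h=h_{d-1}^{1/(d-1)}$. Taylor expansion about the nearest point of $Z$ gives

$$\|\nabla f(x)\|\le C\big(h+\mathrm{dist}(x,Z)\big)^{d-1}.$$

Lemma 4, applied to $f/C$, yields $|f(Z)|\le C\log^{-d}(1/h)\le C\log^{-d}(1/r)$. ∎

## D Proof of Lemma 3

We follow Peano's curve, inserting gaps between its pieces. At stage $j$ we have a self-avoiding path in a box $\prod_i[0,L_i]$, running from $0$ to the opposite corner $L$. We also have heights $H\in[0,3^j]$ on its vertices, with $H(0)=3^j$, $H(L)=0$ and

$$|H(z)-H(z')|\le\|z-z'\|^\beta.\tag{6}$$

At stage $0$, take a monotone path from $0$ to $(1,\dots,1)$. Set $H=1$ at the origin and $H=0$ elsewhere.

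**Passing to stage $j$.** Choose the coordinate $i\equiv j\pmod d$. Put $V=3^{j-1}$ and $g=\lceil3^{j/\beta}\rceil$. Concatenate the following five pieces:

1. The old path, with heights $H+2V$.
2. The segment from $L$ to $L+ge_i$, with height $2V$.
3. The reflection of the old path in the hyperplane $x_i=L_i+g/2$, traversed backwards, with heights $2V-H$.
4. The segment from $(2L_i+g)e_i$ to $(2L_i+2g)e_i$, with height $V$.
5. The old path translated by $(2L_i+2g)e_i$, with heights $H$.

The new path is self-avoiding. It joins opposite corners of a box whose $i$th side is $3L_i+2g$.

To check (6), consider one of the three copies together with the segments attached to it. The Euclidean projection onto that copy's box is $1$-Lipschitz, sends each segment to its point of attachment, and preserves heights. So (6) holds on this set by induction. Any two vertices that do not lie in a common such set are at distance at least $g$. Their heights differ by at most $3^j\le g^\beta$.

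**Size.** After $md$ stages, the recursion for the sides bounds each of them by

$$D_m=4\cdot3^m\sum_{l=0}^m3^{l(d/\beta-1)}\asymp\begin{cases}3^m,&d<\beta,\\ (m+1)\,3^m,&d=\beta,\\ 3^{md/\beta},&d>\beta.\end{cases}$$

Take the largest $m$ with $D_m+2\le1/r$. Then $D_m\asymp1/r$, and in all three cases $r^\beta3^{md}\asymp\Lambda(r)$.

At stage $j$, the length triples and then increases by $2g\le4\cdot3^{j/2}$. The final length is therefore at most $C3^{md}\le Cr^{-\beta}\Lambda(r)$.

**Extension.** At each scaled vertex $rz$, prescribe the value $r^\beta H(z)$ and zero derivatives of orders $1$ to $\beta-1$. These values are bounded by a constant. By (6), any two of them differ by at most the $\beta$th power of the distance between their points.

Under these conditions, Whitney's extension theorem [14, Chapter VI, Theorem 4] gives a function $f$ on $\mathbb R^d$ with the prescribed values and derivatives, and with $\|f/C\|_\beta\le1$ for some $C=C(\beta,d)$. The prescribed Taylor polynomials are constants, and the extension formula combines them with nonnegative weights of sum at most one. Hence $0\le f\le r^\beta3^{md}$. Dividing by $C$ finishes the proof. ∎

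## E Proof of Theorem 2

Take the path and the function $f$ of Lemma 3, with $r=\mu$.

**A field that follows the path.** Prolong the path straight ahead by one edge at each end. Both new edges leave the box, so the path remains self-avoiding. Round every turn within distance $1/4$ of its vertex, using one fixed smooth arc.

Up to translation, the resulting curve has only finitely many local configurations. Away from its two tips, it therefore has a tubular neighborhood of radius $2r_0$, where $r_0\le1/4$ depends only on $d$.

For $x$ in this neighborhood, let $\zeta(x)$ be the displacement of $x$ from its nearest point on the curve. Let $\ell(x)$ be the arclength of that point, measured from $0$, and put $\ell_*=\ell(z_*)$. The derivatives of $\ell$ and $\zeta$ of each positive order are bounded in terms of $d$. Moreover, $\nabla\ell\perp\zeta$ and $\nabla\frac12\|\zeta\|^2=\zeta$. After shrinking $r_0$, we also have $1/2\le\|\nabla\ell\|\le2$.

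On the tube $\mathcal T=\{\|\zeta\|\le r_0,\ -1/2\le\ell\le\ell_*+1/2\}$, define

$$B=\tanh(\ell_*-\ell)\,\nabla\ell-\zeta,$$

and cut $B$ off smoothly outside it. Its derivatives of orders $0$ to $3$ are bounded in terms of $d$.

Let $\epsilon_0=\min\{r_0/2,1/100\}$. Suppose $x(0)=0$, and suppose $\|\dot x-B(x)\|\le\epsilon_0$ whenever $x\in\mathcal T$. While $x$ is in the tube,

$$\frac{d}{dt}\frac{\|\zeta\|^2}2\le-\|\zeta\|^2+\epsilon_0\|\zeta\|,$$

so $\|\zeta\|\le\epsilon_0$. When $\ell\le\ell_*-1/4$, we have

$$\dot\ell\ge\tfrac14\tanh\tfrac14-2\epsilon_0\ge\tfrac1{25}.$$

Likewise, $\dot\ell<0$ when $\ell\ge\ell_*+1/4$. Thus $x$ never leaves $\mathcal T$, and

$$\|x(t)-z_*\|\le1\quad\text{for all }t\ge25\ell_*.\tag{7}$$

**The problem.** Apply Lemma 2 to $B$, with $\eta$ to be chosen, and set

$$F(a)=c_0\big[\eta f(\bar a)+\mu^\beta W(a/\mu)\big].$$

Since $W(Ax)=0$, the return is $J=c_0\gamma^{n-1}\eta f$.

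Every $x\in\mathcal T$ is within distance $1$ of a vertex $z$ of the original path. By Lemma 3(3),

$$|f(\mu x+\mu\bar\xi)-f(\mu z)|\le C\mu^\beta(1+\|\xi\|)^\beta.$$

Insert $F$ into (4), and use this bound, $\int\nu(d\xi)=0$ and Lemma 2. For $x\in\mathcal T$, we get

$$X(\mu x)=c_0\gamma^{n-1}\mu^{\beta-1}\big(B(x)+e\big),\qquad\|e\|\le C(d)K\eta.\tag{8}$$

Choose $\eta$ so that the last bound is at most $\epsilon_0$. For $j\le\beta$, the $j$th derivatives of $\mu^\beta W(\cdot/\mu)$ are bounded by $C\mu^{\beta-j}\le C$. The rows of $A$ are unit vectors. By (3), Assumptions 1–3 therefore hold for a small $c_0>0$ that does not depend on $\mu$.

The first claim now follows from Lemma 3(2). By (8), the curve $x=\theta/\mu$ satisfies $\|\dot x-B(x)\|\le\epsilon_0$ in the rescaled time $t=c_0\gamma^{n-1}\mu^{\beta-2}\tau$. Hence $\theta$ stays in $\mu\mathcal T\subset[-\mu,1-\mu]^d$.

Finally, $\ell_*\le C\mu^{-\beta}\Lambda(\mu)$. So (7) gives $\|\theta(\tau)-\mu z_*\|\le\mu$ for all $\tau\ge C\Lambda(\mu)\mu^{2-2\beta}$. At such points $J\le C\mu^\beta$, by parts 2 and 3 of Lemma 3. ∎

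## F Proof of Theorem 3

Let $\epsilon=C\mu^{\beta-1}$ be the bound in (2). Along the mean flow,

$$\frac{d}{d\tau}J\ge\|\nabla J\|^2-\epsilon\|\nabla J\|\ge-\frac{\epsilon^2}{4}.\tag{9}$$

This proves the bound on the loss in time $\tau$.

Now let $J(\theta(\tau))<y<J(\theta(0))$, and consider the first time at which $J=y$. At that time the derivative of $J$ is nonpositive, so (9) forces $\|\nabla J\|\le\epsilon$. Thus every such $y$ is a near-critical value of $J$ on the cube. Theorem 1, with $r=\epsilon^{1/(\beta-1)}\asymp\mu$, bounds the loss by $C\Lambda(\mu)$.

For the lower bound, apply Theorem 2 with $k=1$. The constant $K$ of ZDPG then depends only on $d$. If $p>1$, let the problem ignore the additional action coordinates. The loss is at least $c\Lambda(\mu)-C\mu^\beta$, and $\mu^\beta=o(\Lambda(\mu))$. ∎

## G Proof of Theorem 4

We have $\lambda\ge1$ and $0<\lambda'<1$. Consequently,

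$$\partial_xf>0>\partial_yf,\qquad|\partial_xf|,\ |\partial_yf|\le\frac1{\lambda(x)+\lambda(y)}.\tag{10}$$

In addition, $\partial_xf=\lambda'(x)\lambda(y)/(\lambda(x)+\lambda(y))^2$ is bounded away from zero on every set where $x$ is bounded and $y$ is bounded above.

**Part 1.** Under Gaussian noise the sine term has mean zero, so

$$J^{\rm PG}_\mu(x,y)=\gamma^2\,\mathbb Ef(x+\mu u_0,\,y+\mu u_1).$$

Along the gradient flow of this function, or of $J$, the coordinate $x$ increases and $y$ decreases. If $x$ stayed bounded, then $\dot x$ would be bounded away from zero, which is impossible. Hence $x\to\infty$ and $f\to1$.

**Parts 2 and 3.** Gaussian integration by parts gives $\mathbb E[\sin(\omega\mu u)\,u]/\mu=\omega e^{-\omega^2\mu^2/2}$. Therefore

$$\hat\nabla J(x,y)=\gamma^2\Big(\mathbb E\,\partial_xf(x+\mu u,y),\ \ \mathbb E\,\partial_yf(x,y+\mu u)+b_\mu\Big),$$

where

$$b_\mu=2e^{-\mu^2/2}-2e^{-2\mu^2}>0.$$

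Consider first the iterates. The dynamics are deterministic and the paired rollouts share their horizon. Every increment of $x_t$ is thus a nonnegative multiple of

$$\big(f(x_t+\mu u,y_t)-f(x_t,y_t)\big)u\ge0.$$

Fix an integer $D$. Whenever $x_0\le x_t\le D$ and $y_t\le D$, the increment is at least $c$ with conditional probability at least $c$, for some $c>0$ independent of $t$. By the conditional Borel–Cantelli lemma, this region is almost surely visited only finitely often. Hence $\max\{x_t,y_t\}\to\infty$.

By (10) and dominated convergence, $\hat\nabla J(\theta_t)\to(0,\gamma^2b_\mu)$. Since $F$ is Lipschitz, $\|g_t\|\le Cu_t^2$, so the estimation errors are martingale differences with bounded variance. The martingale strong law gives

$$\theta_t/t\to(0,\alpha\gamma^2b_\mu)\quad\text{almost surely}.$$

Thus $\lambda(x_t)/\lambda(y_t)\to0$, and $J(\theta_t)\to0$.

For the mean flow, $x$ is increasing and the velocity is bounded. Each visit to $\{x\le D,\ y\le D\}$ therefore raises $x$ by a fixed amount during the next unit of time. So again $\max\{x,y\}\to\infty$. It follows that $\theta(\tau)/\tau\to(0,\gamma^2b_\mu)$, and $J\to0$. ∎
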